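# Faithful Riemannian Graph Neural Networks Without Over-Squashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian graph neural networks were proposed as a way to counter over-squashing without rewiring. The proposal assumes a manifold that matches the geometry of the input graph and has differentiable exponential and logarithmic maps. It leaves open whether curvature can offset the decay of sensitivity between distant nodes. We show that such a manifold always exists and that the decay can be offset exactly. For every $n$ and $\varepsilon>0$, we construct one explicit complete manifold of bounded curvature, with a global logarithmic map at every point, that contains every connected $n$-node graph with distortion $1+\varepsilon$. Manifolds of nonpositive curvature can require distortion $\Omega(\log n)$. With suitable base points and a fixed projection as the weight matrix, the Jacobian between two nodes, evaluated at the embedded graph, has norm exactly one at every depth at which they can communicate. We also prove that every finite metric space with strict triangle inequalities embeds isometrically in a complete, simply connected manifold without conjugate points.

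## 1 Introduction

A message-passing graph neural network (GNN) can be almost insensitive to distant nodes in its receptive field. This effect, called *over-squashing* [1], is usually measured by the Jacobian between node features. The Jacobian is controlled by powers of the normalized adjacency matrix, whose entries can decay exponentially with distance. Analyses based on graph curvature [2], effective resistance [3] and commute time [4] have motivated methods that rewire the graph.

Balla [5] suggested keeping the graph and changing the space in which the features live. The resulting Riemannian GNN (RGNN) extends the hyperbolic model of Liu et al. [6] to variable curvature. Three questions are left open there.

1. Does a graph have a faithful manifold on which the network is well defined? Its existence is assumed in [5].
2. Can curvature compensate for the adjacency matrix? The bound in [5] is an upper bound, and it cannot target individual pairs of nodes.
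3. How should one choose the base points at which messages are aggregated?

The difficulty in the first question is the logarithmic map. Thickening a graph into a surface nearly preserves its distances, but cycles produce multiple geodesics and hence a cut locus. Nonpositive curvature removes the cut locus, but then expanders require distortion $\Omega(\log n)$ [7, 8, 9]. Euclidean space already achieves $O(\log n)$ [10]. We know of no better earlier guarantee for all graphs in manifolds without a cut locus.

We answer all three questions. We first show that the absence of a cut locus costs nothing in distortion (Theorem 1). We then show that the curvature of a faithful manifold can implement any positive reweighting of the edges (Theorem 2). Next, we give a rule for choosing base points on a fixed four-dimensional manifold that carries a signal from any source with no loss at any depth (Theorem 3). Combining these constructions gives a single manifold that is faithful to all $n$-node graphs and makes all pairwise sensitivities equal to one (Theorem 4). Finally, we show that positive curvature, layer-dependent base points and growing dimension are each necessary in our setting (Proposition 1).

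Like the analysis in [5], ours is a best-case analysis. The base points depend on the graph, Jacobians are evaluated at the embedded graph, and we make no claim about training.

## 2 Riemannian GNNs

Appendix A collects the geometric facts we use and discusses related work. Graphs $G=(V,E)$ are simple, undirected and connected, with $n\ge2$ nodes and shortest-path distance $d_G$. We write $\tilde{\mathbf A}=\mathbf D^{-1/2}(\mathbf A+\mathbf I)\mathbf D^{-1/2}$, where $\mathbf D$ is the degree matrix of $\mathbf A+\mathbf I$. The neighborhood $\mathcal N(i)$ includes $i$. Throughout, $0<\varepsilon\le1$.

We call a Riemannian manifold $(\mathcal M,g)$ **admissible** if it is complete, has bounded sectional curvature, and every point $p$ is a pole. The last condition means that $\exp_p:T_p\mathcal M\to\mathcal M$ is a diffeomorphism. A map $\varphi:V\to\mathcal M$ is **$D$-faithful** if
$$d_G(i,j)\le d_g(\varphi(i),\varphi(j))\le D\,d_G(i,j)\qquad\text{for all }i,j.$$
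We use the same term for other metric spaces.

Given base points $p_i^{(\ell)}$, the RGNN of [5] computes
$$\mathbf x_i^{(\ell)}=\sigma\Big(\exp_{p}\Big(\sum_{j\in\mathcal N(i)}\tilde{\mathbf A}_{ij}\,\mathbf W\log_{p}\mathbf x_j^{(\ell-1)}\Big)\Big),\qquad p=p_i^{(\ell)},\quad \ell\ge1. \tag{1}$$
On an admissible manifold, this is defined for all features and all base points. To isolate the effect of geometry, we take $\sigma$ to be the identity and $\mathbf W$ to be an orthogonal projection, so neither can amplify a signal. Our manifolds have global coordinates in which $\mathbf W$ is one fixed diagonal matrix of zeros and ones.

Let $p_i^{(0)}$ denote the input features. We say that the base points are **anchored** if
$$\mathbf W\log_{p_i^{(\ell)}}p_j^{(\ell-1)}=0\qquad\text{for all }\ell\ge1,\ j\in\mathcal N(i).$$
Then $\mathbf x_i^{(\ell)}=p_i^{(\ell)}$ at every layer. We study the Jacobians
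$$J_{ij}^{(\ell)}=\frac{\partial\mathbf x_i^{(\ell)}}{\partial\mathbf x_j^{(0)}}\bigg|_{\mathbf x^{(0)}=p^{(0)}},$$
with the base points held fixed and operator norms taken in the Riemannian metric. Since $D\exp_p(0)$ is the identity, the $(i,j)$ block of the Jacobian of layer $\ell$ is
$$\tilde{\mathbf A}_{ij}\,\mathbf W\,D\log_{p_i^{(\ell)}}\big(p_j^{(\ell-1)}\big). \tag{2}$$

## 3 Faithful Embedding Spaces

A point of our manifolds consists of a position $z$ and a parameter $u$. The parameter selects the Euclidean metric in which changes of position are measured. Changing $u$ is cheap, so a geodesic can first select a metric suited to its direction of travel. At large scales this produces a non-Euclidean norm. The following lemma shows that it can be done without creating conjugate points.

**Lemma 1.** *Let $r\le1$ be a smooth concave function on a Euclidean affine space, and suppose that $U=\{r>0\}$ is nonempty and bounded. Let $u\mapsto Y(u)$ be an affine map into the symmetric $m\times m$ matrices that is positive definite on $\overline U$. For every $\delta>0$, the manifold $\mathbb R^m\times U$ with metric*
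$$g=\frac{dz^\top Y(u)^{-1}dz}{r(u)}+\delta^2\,\frac{|du|^2}{r(u)^2} \tag{3}$$
*is admissible.*

The proof is in Appendix B. The powers of $r$ in (3) make the metric complete and make the norm of each covector a concave function of position. Conjugate points are then excluded by the monotonicity of concave–convex Hamiltonian systems, an idea due to Rockafellar [11]. Concave mobilities play a related role in optimal transport [12].

We apply the lemma with $u=Y$ ranging over the symmetric $n\times n$ matrices with unit diagonal, equipped with the Frobenius norm. Set
$$\theta=\frac\varepsilon3,\qquad \lambda=\frac{\log(n/\theta)}{\theta},\qquad r(Y)=1-\operatorname{tr}e^{-\lambda Y},\qquad\delta=\frac{\theta}{2n},$$
and call the resulting manifold $\mathcal F_{n,\varepsilon}$.

**Theorem 1.** *The manifold $\mathcal F_{n,\varepsilon}$ is admissible and has dimension $n(n+1)/2$. Let $(X,d)$ be an $n$-point metric space.*

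1. *If all nonzero distances are at least $1$, as they are in a graph, then $i\mapsto\big((d(i,k))_{k\in X},\,\mathbf I\big)$ is $(1+\varepsilon)$-faithful.*
2. *If all triangle inequalities among distinct points are strict, then $X$ embeds isometrically in $\mathcal F_{n,\varepsilon}$ for all sufficiently small $\varepsilon$.*

The proof is in Appendix C. Some error is unavoidable in part 1, since opposite nodes of a 4-cycle have two midpoints.

Metrics with strict triangle inequalities are dense among finite metrics. By part 2, any closed condition on finitely many distances that holds in all admissible manifolds therefore holds in all metric spaces. Nonpositive curvature behaves very differently: some metric spaces do not even embed coarsely in any CAT(0) space [13].

One can trade distortion for dimension. For each integer $k\ge1$, every $n$-point metric embeds with distortion $2k-1$ in $\ell_\infty^m$ with $m=O(kn^{1/k}\log n)$ [14]. Estimate (9) below then gives distortion $(2k-1)(1+\varepsilon)$ in dimension $O(k^2n^{2/k}\log^2n)$.

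## 4 Sensitivity Analysis

In suitable directions, the differential of the logarithmic map of (3) has an exact formula.

**Lemma 2.** *In Lemma 1, suppose that $Y=\operatorname{diag}(Y_0,\kappa)$ with $\kappa$ scalar, and call the last position coordinate $y$. Put $\mu=r\kappa$, and let $\mathbf W$ be the projection onto the unit vector $\nu=\sqrt\mu\,\partial_y$. For $p,q\in Z=\{y=0\}$, the geodesic $\gamma:[0,1]\to\mathcal M$ from $p$ to $q$ lies in $Z$. Moreover, $\mathbf W\log_pq=0$ and*
$$\mathbf W\,D\log_p(q)\,v=\beta(p,q)\,\langle v,\nu_q\rangle\,\nu_p,\qquad \beta(p,q)=\frac{\sqrt{\mu(p)\mu(q)}}{\int_0^1\mu(\gamma(t))\,dt}. \tag{4}$$

The proof is in Appendix D. Base points in $Z$ are therefore anchored, and (2) gives
$$\big\|J_{ij}^{(\ell)}\big\|=\big(\mathbf T^{(\ell)}\cdots\mathbf T^{(1)}\big)_{ij},\qquad \mathbf T^{(\ell)}_{ij}=\tilde{\mathbf A}_{ij}\,\beta\big(p_i^{(\ell)},p_j^{(\ell-1)}\big). \tag{5}$$
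Each message has its own curvature factor, determined along its own geodesic.

The factor $\beta$ can exceed one. This conflicts with the comparison estimate $\|D\log\|\le\min\{1,\operatorname{sn}_K(t)/t\}$ at radius $t$ used in [5], but the right side of that estimate should be inverted. On the unit sphere, for example, $\|D\log\|=t/\sin t$ at distance $t<\pi$.

Our first application shows that the factors on different edges can be prescribed independently.

**Theorem 2.** *For every graph $G$ and all positive numbers $(b_e)_{e\in E}$, there is an admissible manifold of dimension $n+|E|$ with a $(1+\varepsilon)$-faithful embedding $\varphi$ such that the base points $p_i^{(\ell)}=\varphi(i)$ are anchored and*
$$\big\|J_{ij}^{(\ell)}\big\|=(\mathbf T^\ell)_{ij}\qquad\text{for all }i,j,\ell.$$
*Here $\mathbf T$ is obtained from $\tilde{\mathbf A}$ by multiplying the two entries of each edge $e$ by $b_e$.*

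In the proof (Appendix E), $u$ is a weighting of the edges and $Y_0(u)$ is its Laplacian. The manifold thus assembles the effective-resistance geometries of the reweighted graphs. Minimizing effective resistance over weightings recovers squared path length, a classical fact related to Duffin's extremal length [15].

On a tree, the choice $b_{ij}=1/\tilde{\mathbf A}_{ij}$ gives every pair sensitivity one at depth $d_G(i,j)$. To control all depths on all graphs, we let the base points move.

**Theorem 3.** *For every $\Delta\ge1$ there is a four-dimensional admissible manifold $\mathcal R_\Delta$ with the following property. For every graph of maximum degree at most $\Delta$, every source $s\in V$ and every $\varepsilon$, there are anchored base points such that*
$$\big\|J_{is}^{(\ell)}\big\|=1\quad\text{and}\quad\sum_{j\ne s}\big\|J_{ij}^{(\ell)}\big\|\le\varepsilon\qquad\text{whenever }d_G(i,s)\le\ell.$$
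*If $d_G(i,s)>\ell$, then $\|J_{ij}^{(\ell)}\|=(\tilde{\mathbf A}^\ell)_{ij}$ for all $j$. The diameters of the sets $\{p_i^{(\ell)}:i\in V\}$ are bounded uniformly in $\ell$.*

The manifold does not depend on the size of the graph. Once the signal has reached a node, its base point is found from those of its neighbors by solving one scalar equation (Appendix F). Its total sensitivity is then at most $1+\varepsilon$, so the source is not made visible by amplifying everything else.

For comparison, a Euclidean network (1) with weight $w\mathbf I$ has $\|J_{ij}^{(\ell)}\|=w^\ell(\tilde{\mathbf A}^\ell)_{ij}$. In the interior of a binary tree, a source at distance $\ell$ accounts for a fraction $4^{-\ell}$ of a node's total sensitivity, whatever the value of $w>0$.

Using one copy of $\mathcal R_\Delta$ for each source gives our main result.

**Theorem 4.** *For every $n$ and $\varepsilon$ there are an admissible manifold $\mathcal M$ of dimension $n(n+9)/2$ and a coordinate projection $\mathbf W$ such that every $n$-node graph has anchored base points with the following properties.*

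1. *At every layer $\ell\ge0$, the map $i\mapsto\mathbf x_i^{(\ell)}=p_i^{(\ell)}$ is $(1+\varepsilon)$-faithful.*
2. *For all $i,j,\ell$,*
$$\big\|J_{ij}^{(\ell)}\big\|=\begin{cases}1&d_G(i,j)\le\ell,\\0&d_G(i,j)>\ell.\end{cases}$$
3. *There are unit vectors $\nu_j\in T_{p_j^{(0)}}\mathcal M$ such that, for all $i$ and $\ell$, the vectors $J_{ij}^{(\ell)}\nu_j$ with $d_G(i,j)\le\ell$ are orthonormal.*

*If the manifold may depend on the graph, dimension $5n+|E|$ suffices.*

The proof is in Appendix G. Part 1 shows that the features never collapse. Part 3 says that, to first order, each node receives one number from every node in its receptive field without attenuation or interference. Part 3 also forces dimension at least $n$, so $5n+|E|$ is optimal up to a constant factor on graphs of bounded degree.

## 5 Lower Bounds

Our construction uses positive curvature, moving base points and a dimension that grows with $n$. None of these can be dropped.

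**Proposition 1.** *Let $\mathcal M$ be admissible, and consider an anchored network as in Section 2.*

1. *If $\mathcal M$ has nonpositive curvature, then $\|J_{ij}^{(\ell)}\|\le(\tilde{\mathbf A}^\ell)_{ij}$, and $D$-faithful embeddings of bounded-degree expanders require $D=\Omega(\log n)$.*
2. *If $p_i^{(\ell)}$ does not depend on $\ell\ge0$ and $\sup_{i,j,\ell}\|J_{ij}^{(\ell)}\|<\infty$, then $\|J_{ij}^{(\ell)}\mathbf W\|\le2^{1-\ell}$ whenever $\ell=d_G(i,j)\ge1$.*
3. *For every $D\ge1$ and integer $m\ge1$, some graph with at most $(2mD+5)^{m+1}$ nodes has no $D$-faithful embedding in any admissible manifold of dimension at most $m$.*

The proof is in Appendix H. The expander bound in part 1 is known [7, 8, 9], and part 2 uses Carne's Chebyshev polynomial argument [16]. Part 3 shows that constant distortion requires dimension $\Omega(\log n/\log\log n)$ in the worst case.

## 6 Discussion

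The faithful manifold assumed in [5] exists for every graph, and curvature can cancel the decay of $\tilde{\mathbf A}^\ell$ exactly. The mechanism differs from the one anticipated there. In an anchored network, negative curvature can only reduce sensitivity. Amplification comes from positive curvature, which is also needed to embed general graphs faithfully.

Faithfulness does not itself determine sensitivity. Theorem 2 realizes arbitrary edge factors on faithful manifolds, and in Theorem 4 the two properties come from different factors of a product. The base points act much like attention parameters.

Three problems remain. First, the least dimension needed for a $(1+\varepsilon)$-faithful embedding lies between $\Omega(\log n/\log\log n)$, in the worst case, and $n+|E|$. We do not know whether polylogarithmic dimension suffices. Second, our sensitivity formulas are local. At any fixed depth they persist, up to any tolerance, on a neighborhood of the input, but we do not bound the size of that neighborhood. Third, the metrics are explicit, but we have no closed form for their logarithmic maps. The concavity in Lemma 1 may help here, since it makes the paths of speed at most one on a fixed time interval a convex set.

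## A Riemannian Geometry

### A.1 Geodesics and Conjugate Points

We use the following standard facts; see [17] for background.

- Let $H(q,P)$ be the norm of a covector $P$ at a point $q$. Unit-speed geodesics are the projections of the solutions of $\dot q=H_P$, $\dot P=-H_q$ with $H=1$. If the metric does not depend on a coordinate, the corresponding momentum is constant along each geodesic.
- Two points of a geodesic are *conjugate* if a nonzero Jacobi field vanishes at both. Such a field is normal to the geodesic and arises from a variation through unit-speed geodesics.
- On a complete manifold without conjugate points, every $\exp_p$ is a covering map. If the manifold is simply connected, every point is therefore a pole. Geodesics between given endpoints are then unique and minimizing, and $\log_pq=-\operatorname{grad}_p\frac12d_g(p,q)^2$ is smooth in $(p,q)$.
- If in addition the curvature is nonpositive, Rauch's theorem gives $\|D\log_p\|\le1$.

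### A.2 Riemannian Manifolds for Graph Embeddings

Graph embeddings have been learned in products of space forms [18], matrix manifolds [19] and products with a rotationally symmetric factor [20]. Almost-isometric embeddings of metric graphs into Riemannian manifolds are studied in [21]. Our concern is the additional requirement that every point be a pole.

Closed manifolds without conjugate points share several rigidity properties with nonpositively curved ones [22, 23]. They can nevertheless have regions of positive curvature [24], and a recent preprint gives a closed three-manifold without conjugate points that carries no nonpositively curved metric [25]. Theorem 1 has no cocompactness requirement and concerns which distances can occur.

## B Proof of Lemma 1

*Completeness.* The gradient of $r$ is bounded on $\overline U$, so $\log r$ is Lipschitz with respect to $g$. The coordinates of $z$ are also Lipschitz, because $rY$ is bounded. Thus on a $g$-bounded set, $z$ is bounded and $r$ is bounded away from zero. Such a set is relatively compact in $\mathbb R^m\times U$, so $g$ is complete.

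*Curvature.* Take orthonormal coordinates $u_a$. The fields
$$E_a=\frac r\delta\,\partial_{u_a},\qquad F_b=\sqrt r\sum_c(Y^{1/2})_{cb}\,\partial_{z_c}$$
form an orthonormal frame. Their brackets are $[F_b,F_c]=0$ and
$$\delta[E_a,E_c]=(\partial_ar)E_c-(\partial_cr)E_a,\qquad \delta[E_a,F_b]=\sum_c\Big(\tfrac12(\partial_ar)\mathbf I+rY^{-1/2}\partial_aY^{1/2}\Big)_{cb}F_c.$$
All coefficients are smooth functions of $u$ on a neighborhood of the compact set $\overline U$. Hence they are bounded, as are their derivatives along the frame. By the Koszul formula, the curvature components in this frame are polynomials in these quantities. So the sectional curvature is bounded.

*Conjugate points.* At $q=(z,u)$, a nonzero covector $P=(\xi,\pi)$ has norm
$$H(q,P)=\sqrt{\,r(u)\,\big(\xi^\top Y(u)\xi+\delta^{-2}r(u)|\pi|^2\big)}.$$
For fixed $P$, this is the geometric mean of two positive concave functions of $q$, so $H_{qq}\preceq0$. For fixed $q$ it is a norm, so $H_{PP}\succeq0$.

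Let $\zeta$ be a Jacobi field with $\zeta(0)=\zeta(T)=0$, where $T>0$. It is the first component of a solution of the linearized Hamiltonian system
$$\dot\zeta=H_{Pq}\zeta+H_{PP}\omega,\qquad\dot\omega=-H_{qq}\zeta-H_{qP}\omega.$$
Since $H_{qP}=H_{Pq}^\top$, the mixed terms cancel in
$$\frac d{dt}\,\omega^\top\zeta=\omega^\top H_{PP}\,\omega+\big({-\zeta^\top H_{qq}\,\zeta}\big).$$
Both summands are nonnegative, and $\omega^\top\zeta$ vanishes at $0$ and $T$. So both summands vanish on $[0,T]$. As $H_{PP}\succeq0$, this gives $H_{PP}\omega=0$. Then $\dot\zeta=H_{Pq}\zeta$ with $\zeta(0)=0$, so $\zeta\equiv0$.

There are thus no conjugate points. The set $\mathbb R^m\times U$ is convex, hence simply connected, so every point is a pole. ∎

## C Proof of Theorem 1

We begin with two distance estimates for the metric (3).

**Lemma 3.** *(i) Let $\gamma:[0,1]\to\mathcal M$ be a geodesic of length $L$ along which $z$ changes by $w$. For every $\xi$,*
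$$(\xi^\top w)^2\le L^2\int_0^1 r\,\xi^\top Y\xi\;dt. \tag{6}$$

*(ii) Let $0<\theta<1$ and $h>0$. Suppose that*
$$r(u),\,r(u^*)\ge1-\theta,\qquad2\delta|u-u^*|\le\theta,\qquad(1-\theta)\,ww^\top\preceq h^2\,Y(u). \tag{7}$$
*Then*
$$d_g\big((z,u^*),(z+w,u^*)\big)\le\frac{h+\theta}{1-\theta}. \tag{8}$$

*Proof.* (i) The geodesic has speed $L$, so $|\xi^\top\dot z|\le L\sqrt{r\,\xi^\top Y\xi}$. Integrate and apply Cauchy–Schwarz.

(ii) Follow three straight segments: change $u^*$ to $u$, then $z$ to $z+w$, then $u$ back to $u^*$. By concavity, $r\ge1-\theta$ throughout. The first and third segments have total length at most $\theta/(1-\theta)$. The last condition in (7) gives $w^\top Y(u)^{-1}w\le h^2/(1-\theta)$, so the second has length at most $h/(1-\theta)$. ∎

*Proof of Theorem 1.* The function $\operatorname{tr}e^{-\lambda Y}$ is convex, so $r$ is concave. If $r(Y)\ge0$, the $n\ge2$ eigenvalues of $e^{-\lambda Y}$ are positive and sum to at most one. Each is then less than one, so $Y\succ0$. Positive definite matrices with unit diagonal form a bounded set. Also, $Y\succeq\theta\mathbf I$ implies $r(Y)\ge1-ne^{-\lambda\theta}=1-\theta$, so $\mathbf I\in U$. Lemma 1 therefore applies, and the dimension is $n+\binom n2$.

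We claim that for all $z,z'\in\mathbb R^n$,
$$\|z-z'\|_\infty\le d_g\big((z,\mathbf I),(z',\mathbf I)\big)\le\frac{\|z-z'\|_\infty+\theta}{1-\theta}. \tag{9}$$
The lower bound is (6) with $\xi$ a coordinate vector, since $rY_{aa}\le1$. For the upper bound, let $h=\|z-z'\|_\infty>0$, $v=(z'-z)/h$ and
$$Y_v=(1-\theta)\big(vv^\top+\operatorname{diag}(1-v_1^2,\dots,1-v_n^2)\big)+\theta\mathbf I.$$
This matrix has unit diagonal and satisfies $Y_v\succeq\theta\mathbf I$, $Y_v\succeq(1-\theta)vv^\top$ and $\|Y_v-\mathbf I\|_F\le n$. So (7) holds with $u=Y_v$ and $u^*=\mathbf I$, which proves (9).

*Part 1.* Fréchet's map $i\mapsto(d(i,k))_k$ is an isometry into $\ell_\infty^n$. For $h\ge1$ and $\theta\le1/3$, we have $(h+\theta)/(1-\theta)\le(1+3\theta)h=(1+\varepsilon)h$. Now apply (9).

*Part 2.* View metrics on $X$ as vectors indexed by pairs of distinct points. By strictness, there is $\rho>0$ such that every vector in the cube $K=\{d':\|d'-d\|_\infty\le\rho\}$ is a metric. For $d'\in K$, let $\Phi(d')$ be the vector of $g$-distances between the points $\big((d'(i,k))_k,\mathbf I\big)$. The map $\Phi$ is continuous. By (9), $\|\Phi(d')-d'\|_\infty\le\rho$ on $K$ once $\varepsilon$ is small enough. Then $d'\mapsto d+d'-\Phi(d')$ maps $K$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(d')=d$. ∎

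## D Proof of Lemma 2

The reflection $y\mapsto-y$ is an isometry with fixed set $Z$. Geodesics are unique, so the geodesic between two points of $Z$ lies in $Z$.

Now let $p\in Z$, let $q'$ be arbitrary, and let $\gamma_{q'}:[0,1]\to\mathcal M$ be the geodesic from $p$ to $q'$. The metric does not depend on $y$, so the momentum $\dot y/\mu$ is constant along $\gamma_{q'}$. Integrating shows that its value is $y(q')/\int_0^1\mu(\gamma_{q'})\,dt$. Hence
$$\mathbf W\log_pq'=\frac{\mu(p)\,y(q')}{\int_0^1\mu(\gamma_{q'}(t))\,dt}\;\partial_y.$$
The denominator is smooth and positive. At $q'=q\in Z$ the numerator vanishes, so only its derivative contributes to the differential. Substituting $dy(v)=\sqrt{\mu(q)}\,\langle v,\nu_q\rangle$ at $q$ and $\partial_y=\nu_p/\sqrt{\mu(p)}$ at $p$ gives (4). ∎

Note that $Z$ is the manifold (3) built from $Y_0$. In particular, its geodesics do not depend on $\kappa$.

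## E Proof of Theorem 2

We use a second instance of (3), which we call the *simplex model*. Its data are a finite family of at least two vectors $v_a$ spanning a Euclidean space, a point $u^*$ of the open probability simplex, and a number $\theta\in(0,1)$. On the affine space $\sum_au_a=1$, set
$$Y_0(u)=\sum_au_av_av_a^\top,\qquad r(u)=1-\sum_ae^{-\lambda u_a},\qquad\delta=\theta/3.$$
Choose $\lambda$ so large that $r(u)\ge1-\theta$ whenever $\min_au_a\ge\theta\min_au_a^*$. If $r(u)\ge0$, then all $u_a$ are positive, so Lemma 1 applies.

**Lemma 4.** *In the simplex model, if $w=\sum_ac_av_a$, then*
$$d_g\big((z,u^*),(z+w,u^*)\big)\le\frac{\|c\|_1+\theta}{1-\theta}.$$

*Proof.* We may assume $h=\|c\|_1>0$. Put $u_a=(1-\theta)|c_a|/h+\theta u_a^*$. By Cauchy–Schwarz, $ww^\top\preceq h\sum_a|c_a|v_av_a^\top$. Also $|u-u^*|\le\sqrt2$. Thus (7) holds, and Lemma 3 gives the bound. ∎

*Proof of Theorem 2.* Use the simplex model on the subspace of $\mathbb R^V$ with coordinate sum zero, with indices in $E\cup\{0\}$. Take $v_0=0$, and $v_e=\mathbf e_i-\mathbf e_j$ for each arbitrarily oriented edge $e=ij$. These vectors span because $G$ is connected. Let $\theta\le\varepsilon/3$, and choose $u^*$ with $u_0^*\ge1-\theta$. Fix a node $o$ and put $\varphi(i)=(\mathbf e_i-\mathbf e_o,u^*)$.

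*Faithfulness.* Writing $\mathbf e_j-\mathbf e_i$ as a signed sum along a shortest path, Lemma 4 gives $d_g(\varphi(i),\varphi(j))\le(1+\varepsilon)d_G(i,j)$. For the lower bound, take $\xi=(d_G(i,k))_k$. Then $|\xi^\top v_a|\le1$ for all $a$, so (6) gives $d_G(i,j)\le d_g(\varphi(i),\varphi(j))$.

*Edge factors.* Let $\gamma_e:[0,1]\to\mathcal M$ be the geodesic joining the images of the endpoints of $e$. Define a square matrix $Q$, indexed by $E\cup\{0\}$, by
$$Q_{0a}=r(u^*)u_a^*,\qquad Q_{ea}=\int_0^1(ru_a)(\gamma_e(t))\,dt.$$
Its entries are nonnegative, its row sums are at most one, and $Q_{00}\ge(1-\theta)^2$. For $\xi=v_e/2$ we have $\xi^\top v_e=1$ and $|\xi^\top v_a|\le1/2$ for $a\ne e$. So (6) and Lemma 4 give
$$1\le\Big(\frac{1+\theta}{1-\theta}\Big)^2\Big(Q_{ee}+\frac{1-Q_{ee}}4\Big).$$
Hence $Q\to\mathbf I$ as $\theta\to0$. For small $\theta$, the linear system
$$\sum_aQ_{0a}\kappa_a=1,\qquad\sum_aQ_{ea}\kappa_a=1/b_e\quad(e\in E)$$
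therefore has a solution with all $\kappa_a>0$.

Add a coordinate $y$ with $\kappa(u)=\sum_a\kappa_au_a$, and place $\varphi$ in $\{y=0\}$. This changes neither the distances between nodes nor the geodesics $\gamma_e$. Now $\mu(\varphi(i))=1$ and $\int_0^1\mu(\gamma_e)\,dt=1/b_e$. By Lemma 2, the factor on edge $e$ is $b_e$, and the factor on a self-loop is $\beta(p,p)=1$. Equation (5) proves the claim. The dimension is $(n-1)+|E|+1$. ∎

## F Proof of Theorem 3

*The manifold.* Put $k=\Delta+1$, $u_*=1/(10k)$ and $\theta=1/(80k^2)$. Use the simplex model with the two coordinate vectors of $\mathbb R^2$. Write simplex points as $(1-u,u)$, with distinguished point $(1-u_*,u_*)$. Add a coordinate $y$ with $\kappa=u$. This defines $\mathcal R_\Delta$, with metric
$$g=\frac{dz_1^2}{r\,(1-u)}+\frac{dz_2^2+dy^2}{r\,u}+\frac{2\delta^2du^2}{r^2},\qquad r=1-e^{-\lambda u}-e^{-\lambda(1-u)}.$$
All base points will lie in $\{y=0\}$, and we write them as $(z_1,z_2,u)$.

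*Step 1: amplifying and damping displacements.* For $a\ge0$, let $b(a)$ be the value of $\beta$ for two points at level $u_*$ whose positions differ by $(1,a)$. It is well defined by translation invariance, and it is continuous. Let $L$ be the length of the geodesic between the two points, and let $\bar\mu=\int_0^1ru\,dt$ along it. Then
$$b(a)=\frac{r(u_*)u_*}{\bar\mu},\qquad L\le\frac{1+a+\theta}{1-\theta}.$$

If $a=0$, then (6) with $\xi=(1,0)$ gives $1\le L^2(1-\bar\mu)$. Hence $\bar\mu\le1-\big(\frac{1-\theta}{1+\theta}\big)^2\le4\theta$.

If $a\ge1$, then (6) with $\xi=(0,1)$ gives $\bar\mu\ge a^2/L^2\ge\big(\frac{1-\theta}{2+\theta}\big)^2\ge\frac19$.

Therefore
$$b(0)\ge\frac{(1-\theta)u_*}{4\theta}>k,\qquad b(a)\le9u_*<\frac1k\quad\text{for }a\ge1. \tag{10}$$

*Step 2: points of negligible influence.* Fix $p$ at level $u_*$, and let $q=(0,0,u')$ with $\eta=r(u')\to0$. We claim that $\beta(p,q)\to0$.

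Let $L=d_g(p,q)$. Since $\log r$ is Lipschitz, $L\to\infty$. Along the segment from $u_*$ to $u'$, parametrized by $t\in[0,1]$, concavity gives $r\ge(1-t)r(u_*)+t\eta$. Integrating $1/r$ shows that $L=O(\log(1/\eta))$.

On the closed unit ball about $p$, the function $\mu$ is at least some $c>0$. So its average along the geodesic from $p$ to $q$ is at least $c/L$. Since $\mu(p)\le1$ and $\mu(q)\le\eta$, we get $\beta(p,q)\le L\sqrt\eta/c\to0$.

*Step 3: the base points.* Call node $i$ *reached* at layer $\ell$ if $d_G(i,s)\le\ell$. Set
$$p_i^{(\ell)}=\begin{cases}(\ell,a_i^{(\ell)},u_*)&\text{if }i\text{ is reached at layer }\ell,\\ q&\text{otherwise,}\end{cases}$$
where $q$ is as in Step 2 and will be fixed below.

Start with $a_s^{(0)}=0$. Let $i$ be reached at layer $\ell\ge1$. The set $S$ of nodes in $\mathcal N(i)$ reached at layer $\ell-1$ is nonempty. Put $\alpha=\max_{j\in S}a_j^{(\ell-1)}$, and choose $a_i^{(\ell)}\in[\alpha,\alpha+1]$ so that
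$$\sum_{j\in S}\tilde{\mathbf A}_{ij}\,b\big(a_i^{(\ell)}-a_j^{(\ell-1)}\big)=1. \tag{11}$$
A solution exists by the intermediate value theorem. Indeed, $|S|\le k$ and $1/k\le\tilde{\mathbf A}_{ij}\le1$ for $j\in S$. So by (10), the sum exceeds one at $\alpha$ and is less than one at $\alpha+1$. The numbers $a_i^{(\ell)}$ do not depend on $q$.

*Step 4: sensitivities.* Write $c_{ij}^{(\ell)}=\|J_{ij}^{(\ell)}\|$, which is given by (5).

If $i$ is unreached at layer $\ell$, then all of $\mathcal N(i)$ is unreached at layer $\ell-1$. Since $\beta(q,q)=1$, induction gives $c_{ij}^{(\ell)}=(\tilde{\mathbf A}^\ell)_{ij}$. In particular $c_{is}^{(\ell)}=0$. Each entry is at most $\|\tilde{\mathbf A}\|_2^\ell=1$, so the row sum is at most $n$.

If $i$ is reached, then (11) and induction give $c_{is}^{(\ell)}=1$.

Let $e_\ell$ be the maximum of $\sum_{j\ne s}c_{ij}^{(\ell)}$ over reached nodes $i$, so that $e_0=0$. Let $\tau$ be the maximum of $\beta(p_i^{(\ell)},q)$ over the finitely many reached pairs $(i,\ell)$ with $\ell<n$. By (11),
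$$e_\ell\le e_{\ell-1}+kn\tau\qquad(1\le\ell<n).$$
For $\ell\ge n$, every node is reached at layer $\ell-1$, so $e_\ell\le e_{\ell-1}$. Thus $e_\ell\le kn^2\tau$ for all $\ell$. By Step 2, we can choose $q$ so that this is at most $\varepsilon$.

*Step 5: diameters.* Let $m_\ell=\max_ia_i^{(\ell)}$, taken over reached nodes. Then $m_\ell\le m_{\ell-1}+1$.

Let $\ell\ge n$, and let $j$ attain $m_{\ell-n}$. Any node $i$ is joined to $j$ by a walk of exactly $n$ steps, allowing self-loops. Following this walk one step per layer, every node is reached and the values $a$ do not decrease. Hence $a_i^{(\ell)}\ge m_{\ell-n}\ge m_\ell-n$. By Lemma 4, layer $\ell$ has diameter at most $(n+\theta)/(1-\theta)$. There are only finitely many earlier layers. ∎

## G Proof of Theorem 4

Label the nodes $1,\dots,n$, and take the Riemannian product
$$\mathcal M=\mathcal F_{n,\varepsilon/2}\times\prod_{s=1}^n\rho\,\mathcal R_{n-1},$$
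where $\rho\mathcal R$ denotes $\mathcal R$ with all lengths multiplied by $\rho>0$. Products and rescalings of admissible manifolds are admissible. Rescaling changes neither the exponential and logarithmic maps nor the operator norms of Jacobians. The dimension is $n(n+1)/2+4n$.

Let $\mathbf W$ be the projection onto the $n$ coordinates $y$. In the first factor, use the embedding of Theorem 1 at every layer. In factor $s$, use the base points of Theorem 3 with source $s$. These base points are anchored, and (1) acts on each factor separately.

*Part 1.* There are finitely many graphs on $n$ labeled nodes. By Theorem 3, there is therefore a constant $C=C(n,\varepsilon)$ bounding the diameter of every layer in every unscaled copy of $\mathcal R_{n-1}$. Set $\rho=\varepsilon/(2nC)$. For $i\ne j$,
$$d_G(i,j)\le d_g\big(p_i^{(\ell)},p_j^{(\ell)}\big)\le(1+\varepsilon/2)\,d_G(i,j)+\varepsilon/2\le(1+\varepsilon)\,d_G(i,j).$$

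*Part 2.* The case $\ell=0$ is immediate. For $\ell\ge1$, the Jacobian $J_{ij}^{(\ell)}$ is block diagonal, and its block in the first factor is zero. By Theorem 3, each other block has norm $1$, at most $\varepsilon$, or $(\tilde{\mathbf A}^\ell)_{ij}$. All three values are at most one. If $d_G(i,j)\le\ell$, the block with $s=j$ has norm exactly one. If $d_G(i,j)>\ell$, the Jacobian vanishes by locality.

*Part 3.* Let $\nu_j$ be the unit vector in the $y$ direction of factor $j$. If $d_G(i,j)\le\ell$, then Lemma 2 and Theorem 3 show that $J_{ij}^{(\ell)}\nu_j$ is the unit vector in the $y$ direction of factor $j$ at $p_i^{(\ell)}$. Different factors are orthogonal.

For the last assertion, replace the first factor by the manifold of Theorem 2 with error $\varepsilon/2$, and let $\mathbf W$ vanish on it. ∎

## H Proof of Proposition 1

*Part 1.* The sensitivity bound follows from (2), the chain rule and $\|D\log\|\le1$.

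For the distortion bound, let $p$ minimize $\sum_id_g(p,\varphi(i))^2$, and put $v_i=\log_p\varphi(i)$. Then $\sum_iv_i=0$, and $\|v_i-v_j\|\le D$ on edges. If $\lambda_2$ is the spectral gap of the graph Laplacian, it follows that $\lambda_2\sum_i\|v_i\|^2\le|E|D^2$. Since $d_G(i,j)\le\|v_i\|+\|v_j\|$,
$$\frac1{n^2}\sum_{i,j}d_G(i,j)^2\le\frac{4|E|D^2}{n\lambda_2}.$$
On bounded-degree expanders, the left side is $\Omega(\log^2n)$ and the right side is $O(D^2)$.

*Part 2.* Write $p_i$ for the base point of node $i$. The operator $D\log_p(q)$ is minus the mixed second derivative of the symmetric function $\frac12d_g(p,q)^2$. Its adjoint is therefore $D\log_q(p)$. So the operator $S$ on $\bigoplus_iT_{p_i}\mathcal M$ with blocks
$$S_{ij}=\tilde{\mathbf A}_{ij}\,\mathbf W\,D\log_{p_i}(p_j)\,\mathbf W$$
is self-adjoint. By (2) and $\mathbf W^2=\mathbf W$, we have $(S^\ell)_{ij}=J_{ij}^{(\ell)}\mathbf W$ for $\ell\ge1$. The powers of $S$ are bounded, so its spectrum lies in $[-1,1]$.

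Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$. Then $\|C_\ell(S)\|\le1$, and $C_\ell$ has leading coefficient $2^{\ell-1}$. If $\ell=d_G(i,j)$, all lower powers of $S$ have zero $(i,j)$ block. Hence $2^{\ell-1}\|(S^\ell)_{ij}\|\le1$.

*Part 3.* Let $R=\lfloor mD\rfloor+2$. Take the graph on $\{-R,\dots,R\}^{m+1}$ that joins points at $\ell_\infty$ distance one. Its metric is the $\ell_\infty$ distance, and it has at most $(2mD+5)^{m+1}$ nodes. Suppose that $\varphi$ is $D$-faithful and $\dim\mathcal M\le m$.

Triangulate the boundary $\Sigma$ of $[-R,R]^{m+1}$ using lattice vertices, so that each simplex lies in a unit cube. Order the vertices. Extend $\varphi$ from the vertices to a map $f:\Sigma\to\mathcal M$ by induction on dimension: on a simplex with last vertex $v$, and for $w$ in the opposite face, set
$$f\big((1-t)v+tw\big)=\exp_{\varphi(v)}\big(t\log_{\varphi(v)}f(w)\big).$$
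These definitions agree on common faces, so $f$ is continuous. The vertices of a simplex are pairwise adjacent in the graph. By induction, the image of a $k$-simplex therefore lies within distance $kD$ of the image of its last vertex.

The manifold $\mathcal M$ is homeomorphic to a Euclidean space of dimension at most $m$. By the Borsuk–Ulam theorem, $f(w)=f(-w)$ for some $w\in\Sigma$. Let $v$ and $v'$ be the last vertices of simplices containing $w$ and $-w$. Then
$$2R-2\le d_G(v,v')\le d_g(\varphi(v),\varphi(v'))\le2mD,$$
which contradicts the choice of $R$. ∎
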